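# Hierarchical Overlapping Clustering of Bounded Depth: Structure, Algorithm and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chen, Long and Fan introduced a cost function for hierarchical overlapping clustering and asked how well it can be minimized at width $k>2$. We study this question on weighted $n$-vertex graphs, under their uniform belonging factors. At unbounded depth, a $2k$-approximation is easy. In contrast, the flat problem has an $O(\sqrt n)$-approximation and is NP-hard to approximate within $n^{1/2-\epsilon}$, for every fixed $k\ge4$.

For fixed depth $h$ and width $k=\binom{x}{h-1}$, bounding the depth raises the optimum by a worst-case factor $\Theta(n^{1/T})$, where $T=1+\binom{x}{h-2}$. A polynomial-time algorithm attains this factor, and improving the exponent is NP-hard when $k$ is large in terms of $h$. For other large widths, our exponents coincide if $h=3$ and agree asymptotically if $h\ge4$. The main tool is a sharp bound on covering an ordered complete graph by stars in several rounds.

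## 1. Introduction

Communities in a network are often both nested and overlapping. Hierarchical overlapping clustering (HOC) represents such communities by a directed acyclic graph of clusters. Pan et al. (2025) turned HOC into an optimization problem by extending the cost function of Dasgupta (2016). Each edge pays a weighted average of the sizes of its minimal common ancestors, and the width of the cluster graph is at most $k$.

For the primal problem with two flat clusters, they obtained the factor $(1-a)(1+d_{max}/d_{avg})$, where $a\approx0.272$ and $d_{max},d_{avg}$ are the maximum and average degrees. They left open the primal problem for $k>2$, as well as the effect of other constraints and other belonging factors.

Depth is a natural constraint to examine. Flat overlapping clustering ($k$-OC) has depth 2, and the hierarchies in their experiments have depth 3. We show that depth governs the approximability of the problem. All results concern weighted graphs, with $k$ and the depth bound $h$ fixed. Belonging factors are uniform unless stated otherwise.

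(1) **Structure.** We count how many scales of cluster size a hierarchy of width $k$ and depth $h$ can keep apart. For $k=\binom{x}{h-1}$ the answer is exactly $T=1+\binom{x}{h-2}$ (Theorems 2.3 and 2.4). For these widths, the worst-case loss from bounding the depth is $\Theta(n^{1/T})$.

(2) **Approximation algorithm.** We give a $2kn^{1/T}$-approximation at depth $h$ (Theorem 3.2), and a $2k$-approximation at unbounded depth. We also give a 2-approximation for the two-cluster problem of Pan et al., with no dependence on degrees.

(3) **Hardness.** For $k\ge4$, the flat problem is NP-hard to approximate within $n^{1/2-\epsilon}$. For $h\ge3$ and all large $k=\binom{x}{h-1}$, the factor $n^{1/T-\epsilon}$ is NP-hard. For other large $k$, the exponents match exactly when $h=3$, and up to a factor $1+o(1)$ when $h\ge4$ (Theorem 4.3). The hardness disappears if the algorithm may choose the belonging factors (Proposition 3.4).

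### 1.1. Related work

**Hierarchical graph clustering.** Dasgupta's cost has an $O(\sqrt{\log n})$-approximation (Charikar & Chatziafratis, 2017; Cohen-Addad et al., 2019). The first of these papers also excludes constant factors under the Small-Set Expansion Hypothesis. For the HOC cost with overlaps allowed, we know of no earlier inapproximability result, and no primal guarantee for $k>2$.

**Overlapping graph clustering.** Khandekar et al. (2014) and Orecchia et al. (2022) gave logarithmic approximations for objectives based on conductance and ratio cuts. Papp et al. (2026) excluded every finite factor for balanced partitioning with replication. That problem has hard size constraints, which HOC does not.

**Techniques.** The block pattern in our construction is that of the binomial transform of Bentley and Saxe (1980), also familiar from checkpointing (Griewank, 1992). Our converse has to handle arbitrarily overlapping blocks, and it iterates the weight-shifting argument of Motzkin and Straus (1965). Our ordering step is the linear programming method of Hall et al. (1997). The reductions start from the coloring results of Bulín et al. (2019) and Wrochna and Živný (2020).

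## 2. A combinatorial model for bounded depth

This section isolates the source of the loss. Suppose that a heavy edge lies in a small cluster and also in a large one. The edge pays for the large cluster unless some cluster *below* it contains the edge too. Each such shielding uses depth, so only a limited number of scales can coexist.

**Preliminaries.** Let $G=(V,E,w)$ have $n$ vertices and positive edge weights. We recall the definitions of Pan et al. An *HOC graph* $D$ is a directed acyclic graph whose sources, the *leaves*, are the vertices of $G$, and whose only sink is the *root* $R$. Write $X\le Y$ if $Y$ is reachable from $X$. The parents of each node must form an antichain. The set of leaves below $X$ is $V(X)$, and we say that $X$ *contains* these vertices and the edges among them. Inclusion of leaf sets need not imply comparability.

The *width* of $D$ is the largest size of an antichain of non-leaf nodes. The set of minimal common ancestors (MCAs) of $u$ and $v$ is $M_{uv}$.

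*Belonging factors* give each non-root node a probability distribution on its parents. Let $\alpha_{u,X}$ be the probability that the resulting upward walk from $u$ visits $X$. Then

$$
\beta^X_{uv}=\frac{\alpha_{u,X}\alpha_{v,X}}{\sum_{Y\in M_{uv}}\alpha_{u,Y}\alpha_{v,Y}},\qquad
\mathrm{pay}(uv)=\sum_{X\in M_{uv}}\beta^X_{uv}|V(X)|,
$$

and the cost is $H^D(G)=\sum_{e\in E}w(e)\,\mathrm{pay}(e)$. As in the algorithms of Pan et al., the distributions are uniform by default.

We specify an HOC graph by a poset with greatest element $R$ and sets $V(X)$ that increase along the order, with $V(R)=V$. To obtain $D$, delete the empty nodes, put each vertex below the nodes containing it, and take the Hasse diagram.

**Definition 2.1** ($(k,h)$-HOC problem). The *depth* of $D$ is the number of arcs on a longest leaf-to-root path. A *$(k,h)$-graph* is an HOC graph of width at most $k$ and depth at most $h$, where $h\ge2$. The $(k,h)$-HOC problem asks for one of minimum cost, denoted $\mathrm{OPT}_{k,h}(G)$. The infimum over all depths is $\mathrm{OPT}_k(G)$.

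**Remark.** Depth 2 means a flat family of at most $k$ clusters, which is how Pan et al. describe $k$-OC. Their formal notion of *height* uses shortest paths, so height 2 also admits some non-flat graphs. Proposition 4.5 gives the threshold under that reading, and it is again polynomial.

**Definition 2.2** (faithful HOC graph). A *leveled graph* assigns a positive integer level to each vertex. The level of an edge is the larger level of its endpoints. An HOC graph is *faithful* if no MCA of an edge contains a vertex of higher level than that edge.

Let $x$ be the largest integer with $\binom{x}{h-1}\le k$, and define

$$
T=1+\binom{x}{h-2},\qquad
T'=\begin{cases}T&\text{if }k=\binom{x}{h-1},\\[2pt] \binom{x+1}{h-2}&\text{otherwise.}\end{cases}
$$

For $h=2$ we have $T=T'=2$. For $h=3$ we have $T=T'=x+1$. For every fixed $h\ge3$, as $k\to\infty$, both numbers are

$$
(1+o(1))\,\frac{\big((h-1)!\,k\big)^{(h-2)/(h-1)}}{(h-2)!}.
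$$

**Theorem 2.3.** *Every leveled graph with levels in $\{1,\dots,T\}$ has a faithful $(k,h)$-graph.*

The construction is explicit. Put $r=h-2$. Name the first $\binom xr$ levels by the $r$-subsets of $[x]$, written as increasing sequences and ordered lexicographically. The last level lies only in the root.

The *binomial hierarchy* $B(x,r)$ has a node $(Z,i)$ for each $Z=\{z_1<\dots<z_{r+1}\}\subseteq[x]$ and each $i\in[r+1]$. This node contains:

- the level $Z\setminus\{z_i\}$, called its *head*;
- every level that begins with $z_1,\dots,z_i$.

Set $(Z',j)<(Z,i)$ when $j>i$ and $Z'$ begins with $z_1,\dots,z_i$. Appendix A.1 verifies the construction.

For the converse, let $F$ be a graph. Form $J_t(F)$ from $t$ copies of $F$, at levels $1,\dots,t$, by joining all pairs of vertices in different copies and adding one isolated vertex at level $t+1$.

**Theorem 2.4.** *If $\chi(F)>k^{h-1}$, then $J_{T'}(F)$ has no faithful $(k,h)$-graph.*

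The proof extracts the following object from a faithful HOC graph.

**Definition 2.5** (star system). An *$r$-round star system* on a finite linearly ordered set $I$ gives each $b\in I$ a list of *stars*. A star of $b$ is a possibly empty subset of $\{a:a<b\}$, labeled by a round in $\{1,\dots,r\}$. We require:

(S1) If $a<b$, then some star of $b$ contains $a$.

(S2) If a star of round $\rho$ contains $a<a'$, then $a'$ has a star of round less than $\rho$ that contains $a$.

**Lemma 2.6.** *Let $s(b)$ be the number of stars of $b$ in an $r$-round star system. For every integer $\lambda\ge1$,*

$$
\sum_{b\in I}\max\{\lambda-s(b),0\}\le\binom{\lambda+r}{r+1}.
$$

The idea is to remove one round at a time. Shifting weights produces a subset on which the first round does nothing, and the induction hypothesis is then applied to that subset for all smaller values of $\lambda$ at once. Appendices A.2 and A.3 prove the lemma and Theorem 2.4.

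## 3. An algorithm for $(k,h)$-HOC

### 3.1. An approximation algorithm for every depth

For an ordering $\pi:V\to[n]$, let $\Lambda(\pi)=\sum_{uv\in E}w(uv)\max\{\pi(u),\pi(v)\}$.

**Lemma 3.1.** *An ordering with $\Lambda(\pi)\le2k\,\mathrm{OPT}_k(G)$ can be found in polynomial time.*

The proof is in Appendix B.1. The chain of all prefixes of $\pi$ has width 1 and cost $\Lambda(\pi)$, so it is a $2k$-approximation at unbounded depth. At bounded depth we group the positions into $T$ scales.

---

**Algorithm 1** Algorithm for $(k,h)$-HOC

**Input:** a weighted graph $G$
**Output:** a $(k,h)$-graph

1. Compute the ordering $\pi$ of Lemma 3.1.
2. Give each vertex $v$ the least level $j\ge1$ with $\pi(v)\le n^{j/T}$.
3. Return $B(x,h-2)$ on these levels.

---

**Theorem 3.2.** *For fixed $k\ge1$ and $h\ge2$, Algorithm 1 runs in polynomial time and returns a $(k,h)$-graph of cost at most $2kn^{1/T}\,\mathrm{OPT}_k(G)$.*

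*Proof.* An edge $uv$ of level $j$ satisfies $\max\{\pi(u),\pi(v)\}\ge n^{(j-1)/T}$. By faithfulness, each of its MCAs has at most $n^{j/T}$ vertices. The cost is therefore at most $n^{1/T}\Lambda(\pi)$. ∎

### 3.2. Two variants with constant factors

The problem 2-OC-P of Pan et al. asks for a partition $V=A\cup B\cup C$ that minimizes the cost of the flat clusters $A\cup B$ and $B\cup C$.

**Proposition 3.3.** *One minimum cut computation gives a 2-approximation for 2-OC-P.*

**Proposition 3.4.** *If positive belonging factors are chosen as part of the solution, then $(k,h)$-HOC has a polynomial-time $6k$-approximation for all fixed $k$ and $h$.*

The proofs are in Appendices B.2 and B.3.

## 4. Lower bounds for $(k,h)$-HOC

### 4.1. The loss from bounding the depth

Let $J$ be a leveled graph with $p$ vertices and highest level $t+1$. For a positive integer $L$, define the weighted graph $J^L$ as follows. Replace each vertex of level $i$ by a *block* of $L^{i-1}$ vertices. Replace each edge of level $j$ by the complete bipartite graph between its two blocks, with equal weights summing to $L^{1-j}$. Then $L^t\le n\le pL^t$, and the weights scale to integers at most $n^3$.

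**Lemma 4.1.** *Let $\gamma=k^{-2h-1}$.*

*(a) If $J$ has a faithful $(k,h)$-graph, then $\mathrm{OPT}_{k,h}(J^L)\le p^3$.*

*(b) Otherwise, $\mathrm{OPT}_{k,h}(J^L)\ge\gamma L/p$.*

For (b), we restrict a cheap solution to one random vertex from each block. The details are in Appendix C.1.

**Theorem 4.2.** *For all $k\ge1$ and $h\ge2$, there are $c>0$ and arbitrarily large weighted graphs with $\mathrm{OPT}_{k,h}\ge c\,n^{1/T'}\,\mathrm{OPT}_k$.*

*Proof.* Take $J=J_{T'}(F)$, where $F$ is a clique on $k^{h-1}+1$ vertices. The chain whose $i$-th node contains levels $1,\dots,i$ is faithful. Lemma 4.1(a), at depth $T'+1$, gives $\mathrm{OPT}_k(J^L)\le p^3$. Theorem 2.4 and Lemma 4.1(b) give $\mathrm{OPT}_{k,h}(J^L)\ge\gamma L/p$. Here $p$ depends only on $k$ and $h$, and $L\ge(n/p)^{1/T'}$. ∎

### 4.2. Hardness of approximation

Theorem 4.2 limits algorithms that are compared with the optimum of unbounded depth. We now show that the same exponent applies against the optimum of depth $h$.

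**Theorem 4.3.** *For every $h\ge2$ there is $k_0(h)$, with $k_0(2)=4$, such that the following holds. For all fixed $k\ge k_0(h)$ and $0<\epsilon<1/T'$, it is NP-hard to approximate $(k,h)$-HOC with uniform belonging factors within $n^{1/T'-\epsilon}$. This holds for polynomially bounded integer weights.*

Since $d_{max}/d_{avg}\le n$, the flat problem with $k\ge4$ is also hard within $(d_{max}/d_{avg})^{1/2-\epsilon}$. Thus the degree dependence in the bound of Pan et al. can be removed for two clusters, but not for four or more unless P = NP.

The proof rests on the fact that a good coloring can replace one layer of the hierarchy.

**Lemma 4.4.** *Let $y\ge h\ge3$, $t\le\binom{y}{h-1}$ and $\chi(F)\le q$. Then $J_t(F)$ has a faithful HOC graph of depth at most $h$ and width at most $(q+1)\binom yh$.*

For $t=T'$ and $q=O(\log k)$, this width is $o(k)$. Theorem 2.4 then separates small from large chromatic number. Appendices C.2 and C.3 give the proofs.

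Appendix C.4 treats the shortest-path notion of height.

**Proposition 4.5.** *Fix $k\ge4$. Allow HOC graphs of width at most $k$ and any depth, in which every leaf has some path of at most two arcs to the root. Minimizing the cost has a polynomial-time $2kn^{1/(k+1)}$-approximation, and is NP-hard within $n^{1/(k+1)-\epsilon}$ for $0<\epsilon<1/(k+1)$.*

## 5. Conclusions and future work

**Conclusions.** Under uniform belonging factors, primal HOC of fixed width has a constant-factor approximation, while its flat version has threshold $\sqrt n$ from four clusters on. At depth $h$ and large width $\binom{x}{h-1}$, the threshold exponent is exactly $1/\big(1+\binom{x}{h-2}\big)$.

**Future work.** Our hardness results leave open three flat clusters, small widths at depth $h\ge3$, and unweighted graphs. For $h\ge4$ and widths strictly between two binomial coefficients, we place the exponent only in $[1/T',1/T]$.

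## A. Supplements to the combinatorial model

### A.1. Proof of Theorem 2.3

The relation defining $B(x,r)$ is transitive. If $(Z',j)<(Z,i)$, then every level in $(Z',j)$ begins with the first $j-1\ge i$ elements of $Z'$, so it lies in $(Z,i)$. Hence leaf sets increase along the order.

The nodes of a chain have distinct second coordinates, so the depth is at most $r+2$. For each $Z$, the nodes $(Z,r+1)<\dots<(Z,1)$ form a chain, so the width is at most $\binom{x}{r+1}$. For $r=h-2$, this gives a $(k,h)$-graph.

Suppose that a node $X$ contains an edge $e$ and a vertex of higher level. We find a node strictly below $X$ that contains $e$. Write $X=(Z,i)$, treating the root as $i=0$ with $Z$ arbitrary. The head of a non-root node is its highest level. So the endpoints of $e$ have levels $Y\le Y'$ that are $r$-subsets beginning with $z_1,\dots,z_i$.

(1) Suppose $Y<Y'$. Let $j>i$ be the first position where they differ, and let $y_j$ be the entry of $Y$ there. Then $y_j$ is the $j$-th element of $Z'=Y'\cup\{y_j\}$. The node $(Z',j)$ has head $Y'$, contains $Y$, and lies below $X$.

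(2) Suppose $Y=Y'$. Only $r-i$ elements of $Y$ follow the prefix, so some $z\in\{z_{i+1},\dots,z_{r+1}\}$ is not in $Y$. Let $j>i$ be the position of $z$ in $Z'=Y\cup\{z\}$. The node $(Z',j)$ has head $Y$ and lies below $X$.

In both cases $X$ is not an MCA of $e$. ∎

### A.2. Proof of Lemma 2.6

We use induction on $r$, for all $\lambda$ simultaneously. If $r=0$, then (S1) forces $|I|\le1$, and the sum is at most $\lambda$.

Let $r\ge1$. A star system restricts to any subset of $I$: intersect the stars with the subset and keep those that become empty. This preserves (S1), (S2) and the numbers $s(b)$. We may therefore assume $s(b)<\lambda$ for all $b$.

Let $s'(b)$ count the stars of $b$ of round at least 2, and put $\mu_b=\lambda-s'(b)\ge1$. Let $\Gamma$ be the graph on $I$ that joins $a<b$ when a round-1 star of $b$ contains $a$. By (S2), a round-1 star has at most one element. There are thus at least $|E(\Gamma)|$ such stars, and

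$$
\sum_b(\lambda-s(b))\le\sum_b\mu_b-|E(\Gamma)|. \tag{1}
$$

For a vector $z$ of nonnegative integers, define

$$
\Phi(z)=\sum_b\left(\mu_bz_b-\binom{z_b}{2}\right)-\sum_{ab\in E(\Gamma)}z_az_b.
$$

The right side of (1) is $\Phi(1,\dots,1)$. Suppose $ab\in E(\Gamma)$ and $z_a,z_b>0$. Since

$$
\binom{z_a}2+\binom{z_b}2+z_az_b=\binom{z_a+z_b}2,
$$

the function $\Phi$ is affine when $z_a+z_b$ and all other coordinates are fixed. We can therefore move all the weight of one of $a,b$ to the other without decreasing $\Phi$. This shrinks the support. Starting from $(1,\dots,1)$ and repeating, we reach a vector whose support $I'$ is independent in $\Gamma$.

For integers $m\ge0$ and $\mu\ge1$, we have $\mu m-\binom m2=\sum_{i=0}^{m-1}(\mu-i)\le\binom{\mu+1}2$. Hence

$$
\sum_{b\in I}(\lambda-s(b))\le\sum_{b\in I'}\binom{\mu_b+1}{2}
=\sum_{j=1}^{\lambda}\sum_{b\in I'}\max\{j-s'(b),0\}. \tag{2}
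$$

Restrict the system to $I'$. All round-1 stars become empty, by independence. Delete them and lower every other round by one. The result is an $(r-1)$-round star system in which $b$ has $s'(b)$ stars. By induction, the right side of (2) is at most

$$
\sum_{j=1}^{\lambda}\binom{j+r-1}{r}=\binom{\lambda+r}{r+1}. \qquad ∎
$$

### A.3. Proof of Theorem 2.4

Put $r=h-2$ and $t=T'$. Suppose that $J_t(F)$ has a faithful $(k,h)$-graph. For a non-leaf node $X$, define:

- $\mathrm{top}(X)$, the highest level of a vertex in $X$;
- $\mathrm{rank}(X)$, the largest size of a chain of non-leaf nodes strictly below $X$;
- $\chi_a(X)$, the chromatic number of the subgraph induced by the level-$a$ vertices of $X$.

Non-root nodes have rank at most $r$, and nodes of equal rank form an antichain. Say that $X$ *holds* $a$ if $a<\mathrm{top}(X)$ and $\chi_a(X)>k^{\mathrm{rank}(X)}$. The root has rank at most $h-1$, so it holds every $a\le t$.

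A node that holds $a$ contains an edge of level $a$. By faithfulness it is not an MCA of that edge, so its rank is at least 1.

**Claim.** *Suppose that $X$ holds $a$ and contains a vertex $v$ of level $b$, where $a<b<\mathrm{top}(X)$. Then some $Y<X$ with $\mathrm{top}(Y)=b$ holds $a$.*

To see this, take any level-$a$ vertex $u$ of $X$. The edge $uv$ has an MCA $Y_u\le X$. Faithfulness gives $\mathrm{top}(Y_u)=b$, and so $Y_u<X$. The maximal nodes among the $Y_u$ form an antichain, so there are at most $k$ of them. Together they contain all level-$a$ vertices of $X$. By subadditivity of the chromatic number, one of them, $Y$, satisfies

$$
\chi_a(Y)\ge\chi_a(X)/k>k^{\mathrm{rank}(X)-1}\ge k^{\mathrm{rank}(Y)}.
$$

This proves the claim.

Now define a star system on $[t]$. Each node of top $b\le t$ and rank $\rho\ge1$ gives $b$ a star of round $\rho$, consisting of the levels that the node holds. The claim applied to the root gives (S1). A node that holds $a<a'$ contains a vertex of level $a'$, so the claim also gives (S2).

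There are at most $rk$ stars. Lemma 2.6 therefore gives

$$
\lambda t-rk\le\binom{\lambda+r}{r+1}.
$$

Take $\lambda=y-r+1$ for an integer $y\ge r$. Using the identity $\lambda\binom yr=r\binom{y}{r+1}+\binom{y+1}{r+1}$, we obtain

$$
rk\ \ge\ r\binom{y}{r+1}+(y-r+1)\left(t-\binom yr\right). \tag{3}
$$

If $k=\binom{x}{r+1}$, then $t=\binom xr+1$, and (3) fails for $y=x$. Otherwise $r\ge1$, $t=\binom{x+1}r$ and $k<\binom{x+1}{r+1}$, so (3) fails for $y=x+1$. ∎

## B. Supplements to the algorithms

### B.1. Proof of Lemma 3.1

Let $D$ have width at most $k$, with arbitrary belonging factors. Let $\sigma(v)$ be the smallest size of a non-leaf ancestor of $v$. The maximal nodes among the non-leaf nodes of size at most $s$ form an antichain. Hence

$$
|\{v:\sigma(v)\le s\}|\le ks,\qquad \mathrm{pay}(uv)\ge\max\{\sigma(u),\sigma(v)\}. \tag{4}
$$

Sorting by $\sigma$ gives an ordering $\pi^*$ with $\pi^*(v)\le k\sigma(v)$. Thus $\Lambda(\pi^*)\le kH^D(G)$.

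Following Hall et al. (1997), minimize $\sum_{uv}w(uv)\max\{c_u,c_v\}$ subject to

$$
\sum_{v\in S}c_v\ge\binom{|S|+1}2\qquad\text{for all }S\subseteq V.
$$

This is a linear program whose constraints can be separated by sorting. Every ordering is feasible for it. Let $\pi$ sort an optimal solution increasingly. The constraint for the prefix ending at $v$ gives $c_v\ge\pi(v)/2$. Therefore $\Lambda(\pi)\le2\Lambda(\pi^*)\le2kH^D(G)$. ∎

### B.2. Proof of Proposition 3.3

Divide all costs by $n\,w(E)$. For $S\subseteq V$, let $\xi(S)=|S|/n$, and let $\eta(S)$ be the fraction of edge weight not inside $S$. That weight equals $\frac12\big(w(S,V\setminus S)+\sum_{v\notin S}d_v\big)$, where $d_v$ is the weighted degree. So one minimum cut finds a set $S$ minimizing $\xi(S)+\eta(S)$. Output $(S,\emptyset,V\setminus S)$.

Let $\xi,\eta$ be the values for the smaller cluster of an optimal solution. Our cost is at most $\min\{1,\xi+\eta\}$. The larger optimal cluster has relative size at least $\max\{\xi,1-\xi\}$, so the optimum is at least

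$$
(1-\eta)\xi+\eta\max\{\xi,1-\xi\}.
$$

If $\xi\ge\frac12$ or $\eta\ge\frac12$, this is at least $\frac12$. Otherwise it equals $\xi+\eta-2\xi\eta$, which is at least $(\xi+\eta)/2$. ∎

### B.3. Proof of Proposition 3.4

Fix any $(k,h)$-graph $D$ with any belonging factors. It has at most $K=k(h-1)$ nodes other than the leaves and the root. Guess their sizes $s_1\le\dots\le s_K$, padding with $n$ if necessary. There are at most $n^K$ guesses. Put $s_0=0$ and $s_{K+1}=n$.

Use variables $0=y_{v,0}\le y_{v,1}\le\dots\le y_{v,K+1}=1$ with $\sum_vy_{v,i}\le ks_i$, and minimize

$$
\sum_{uv\in E}w(uv)\sum_{i=0}^K(s_{i+1}-s_i)\big(1-\min\{y_{u,i},y_{v,i}\}\big).
$$

This is a linear program. By (4), the indicators of $\sigma(v)\le s_i$ are feasible and have value at most $H^D(G)$.

Given an optimal solution, let $U_i=\{v:y_{v,i}\ge\frac12\}$. Let $i(e)$ be the first index with $e\subseteq U_i$. Then $|U_i|\le2ks_i$ and $\sum_ew(e)s_{i(e)}\le2H^D(G)$.

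Split $U_1\subseteq\dots\subseteq U_K$ into $k$ consecutive chains of $h-1$ nodes. Make different chains incomparable and put the root above all of them. Each leaf in $U_K$ gives its parent in chain $j$, if it has one, a factor proportional to $n^{-j}$. All other non-root nodes have a single parent.

An edge with $i(e)\le K$ has the MCA $U_{i(e)}$ and one further MCA in each later chain. Their weights $\beta$ are proportional to $n^{-2j}$. The edge therefore pays at most

$$
|U_{i(e)}|+n\sum_{d\ge1}n^{-2d}\le 2ks_{i(e)}+1\le3ks_{i(e)}.
$$

Every other edge pays $n=s_{i(e)}$. The best solution over all guesses thus costs at most $6kH^D(G)$. ∎

## C. Supplements to the lower bounds

### C.1. Proof of Lemma 4.1

(a) Replace each leaf by its block, keeping the same parents. For an edge of $J$ of level $j$, every MCA now has at most $pL^{j-1}$ vertices. Its bipartite graph contributes at most $p$, and $J$ has at most $p^2$ edges.

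(b) We first prove a statement that assumes nothing about depth.

**Lemma C.1.** *Let $\delta>0$, and let $D$ be an HOC graph with $H^D(J^L)<\delta L/p$. One can choose a representative $\phi(a)$ from each block so that the following holds. For every edge $ab$ of $J$, no MCA of $\phi(a)\phi(b)$ with $\beta\ge\delta$ contains a representative of higher level than $ab$.*

*Proof.* Choose the representatives independently and uniformly. Fix an edge $ab$ of level $j$ and a vertex $c$ of higher level. Given $\phi(a)$ and $\phi(b)$, the MCAs with $\beta\ge\delta$ contain at most $\mathrm{pay}(\phi(a)\phi(b))/\delta$ vertices in total. The block of $c$ has at least $L^j$ vertices. A union bound over $ab$ and $c$ bounds the failure probability by

$$
\frac{p}{\delta L}\sum_{ab\in E(J)}L^{1-\mathrm{level}(ab)}\,\mathbb E\,\mathrm{pay}(\phi(a)\phi(b))
=\frac{p\,H^D(J^L)}{\delta L}<1. \qquad ∎
$$

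In a $(k,h)$-graph, every node has at most $k$ parents. So $k^{-h}\le\alpha_{u,X}\le1$ whenever $u\le X$. Also $|M_{uv}|\le k$, since $M_{uv}$ is an antichain. Every MCA therefore has $\beta\ge k^{-2h-1}=\gamma$.

Suppose the cost is below $\gamma L/p$, and apply Lemma C.1 with $\delta=\gamma$. Delete all leaves except the representatives, and then all empty nodes. The MCAs of the remaining pairs do not change. We obtain a faithful $(k,h)$-graph of $J$, which proves (b). ∎

### C.2. Proof of Lemma 4.4

Start from $B(y,h-1)$. Leave unused levels empty and put the isolated vertex only in the root. By Appendix A.1, this hierarchy is faithful and has depth at most $h+1$.

For each $Z$, the node $(Z,h)$ contains just the level $Y=Z\setminus\{z_h\}$. The node $(Z,h-1)$ contains just $Y$ and the higher level $Y'=Z\setminus\{z_{h-1}\}$.

Replace $(Z,h-1)$ by $q$ nodes, each containing all of level $Y'$ and one color class of level $Y$. The new nodes have the same ancestors as the old one, and no non-leaf node lies below them. Keep the order among all remaining nodes.

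A chain now has at most one node that is new or has second coordinate $h$. The depth is thus at most $h$. For each $Z$, the old nodes form a chain and there are $q$ new nodes. The width is thus at most $(q+1)\binom yh$.

Every edge in a new node has level $Y'$, because color classes are independent. So new nodes do not violate faithfulness.

Suppose an old node $X$ contains an edge $e$ and a vertex of higher level. Appendix A.1 gives a node below $X$ that contains $e$, and we need only consider the case where it is a replaced node $(Z,h-1)$. If both endpoints of $e$ have level $Y$, then $(Z,h)$ contains $e$. Otherwise one of the new nodes does. All these nodes lie below $X$. ∎

### C.3. Proof of Theorem 4.3

Put $t=T'$. We first show that it is NP-hard to decide whether a leveled graph with highest level $t+1$ has a faithful $(k,h)$-graph.

**The case $h=2$.** Here $t=2$. Given a graph $F$ with at least one edge, put $F$ at level 1. Add a vertex $z$ at level 2 adjacent to all of $F$, and an isolated vertex at level 3.

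If $\chi(F)\le k-1$, take the cluster $V(F)$ and the clusters $C\cup\{z\}$ for the color classes $C$. This flat family is faithful.

Conversely, consider a faithful flat family of at most $k$ clusters. Every edge lies in a cluster, since the root contains level 3. Every cluster containing an edge is an MCA of that edge. So the clusters containing $z$ cover $V(F)$ and contain no edge of $F$. At least one further cluster is needed for the edges of $F$. Hence $\chi(F)\le k-1$. Deciding this is NP-hard for $k\ge4$.

(If every vertex must belong to a cluster, as in 2-OC-P, then the isolated vertex uses one more cluster, which can contain no edge. The same proof then applies for $k\ge5$.)

**The case $h\ge3$.** We use Theorem 2.6 of Wrochna and Živný (2020): *for every fixed $q\ge4$, it is NP-hard to distinguish $\chi(F)\le q$ from $\chi(F)\ge\binom{q}{\lfloor q/2\rfloor}$.*

Choose the least $q\ge4$ with $\binom q{\lfloor q/2\rfloor}>k^{h-1}$, so that $q=O_h(\log k)$. Map $F$ to $J_t(F)$. In the second case, Theorem 2.4 excludes a faithful $(k,h)$-graph.

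In the first case, take the least $y\ge h$ with $\binom y{h-1}\ge t$. Since $t=O_h(k^{(h-2)/(h-1)})$, Lemma 4.4 gives a faithful HOC graph of depth at most $h$ and width at most

$$
(q+1)\binom yh=O_h\big(t^{h/(h-1)}\log k\big)=O_h\big(k^{1-1/(h-1)^2}\log k\big).
$$

This is at most $k$ for all $k\ge k_0(h)$.

**The gap.** Let $J$ be the resulting leveled graph, with $p$ vertices, and put $L=\lceil(2p^5/\gamma)^{1/\epsilon}\rceil$. The graph $J^L$ has polynomial size. Since $n\le pL^t$,

$$
n^{1/t-\epsilon}\cdot p^3\le p^4L^{1-\epsilon}<\gamma L/p.
$$

By Lemma 4.1, an $n^{1/t-\epsilon}$-approximation decides whether $J$ has a faithful $(k,h)$-graph. ∎

### C.4. Proof of Proposition 4.5

**Algorithm.** Assign $k+1$ levels as in Algorithm 1. Use a chain $U_1<\dots<U_k<R$, where $U_i$ contains levels $1,\dots,i$. For each $i<k$, add a separate child of the root containing level $i$. This HOC graph is faithful and has width at most $k$. Every leaf has a path of at most two arcs to the root. The proof of Theorem 3.2 now applies.

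**Hardness.** Bulín et al. (2019) proved that *for every fixed $q\ge3$, it is NP-hard to distinguish $\chi(F)\le q$ from $\chi(F)\ge2q$.* Take $q=k-1$, so that $2q\ge k+2$. Let $J$ be the disjoint union of $F$ at level 1, a clique $K_{k+2}$ at each level $2,\dots,k+1$, and one vertex at level $k+2$. Let $p$ be its number of vertices.

Suppose $\chi(F)\le k-1$. Give the root children $X_2,\dots,X_{k+1}$, where $X_i$ contains level $i$. Add one color class of $F$ to each of $X_2,\dots,X_k$. Add all of $F$ to $X_{k+1}$, and put a node with leaf set $V(F)$ below $X_{k+1}$. This HOC graph is feasible and faithful. As in Lemma 4.1(a), it gives cost at most $p^3$ on $J^L$.

Suppose $\chi(F)\ge k+2$ and some feasible $D$ has $H^D(J^L)<k^{-3}L/p$. Choose representatives by Lemma C.1 with $\delta=k^{-3}$. Each representative has a parent among the root and its at most $k$ non-leaf children. Color it by one such parent.

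At most $k+1$ colors are used, so each level $i\le k+1$ has an edge whose endpoints share a parent $X_i$ of this kind. A common parent is an MCA, because the parents of a leaf form an antichain. It has $\beta\ge k^{-2}/k=k^{-3}$. By Lemma C.1, the highest level of a representative in $X_i$ is exactly $i$.

Thus $X_1,\dots,X_{k+1}$ are distinct, and none is the root. This contradicts the bound of $k$ on the root's non-leaf children. The cost is therefore at least $k^{-3}L/p$, and the gap calculation of Appendix C.3 applies with $t=k+1$ and $\gamma=k^{-3}$. ∎
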